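# Generalization Error of Neural Signed Distance Functions via Elementary Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Signed Distance Functions (SDFs) are fitted to point clouds by penalizing boundary values and the residual of the Eikonal equation. Krishnan and Duraiswami bound the uniform error of such a network by its training losses, using viscosity solutions and Gagliardo–Nirenberg interpolation. We give a short proof based on the first derivative test and Taylor's formula. It needs no PDE theory and no interior quadrature estimate. If the gradient norm of the network reaches $1/2$ at even one point, we obtain their inequality with two of its four terms deleted. In the remaining case we obtain it after correcting the sign of one exponent, and we show that the printed version cannot be kept there. The proof also reveals that the hypotheses keep the error above half the inradius of the domain.

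## 1 Introduction

A surface can be stored as the zero set of a neural network trained to approximate its signed distance function (Park et al., 2019). Inside the enclosed region $\Omega$, the target is $u=\operatorname{dist}(\cdot,\partial\Omega)$, the viscosity solution of the Eikonal problem

$$|\nabla u|=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

Training tests these conditions at $N$ surface points and $M$ interior points, through a manifold loss $L_m$ and an Eikonal loss $L_{eik}$. For a trained network $u_\theta$ with $C_\theta^{-1}\le|\nabla u_\theta|\le C_\theta$, Theorem 1 of Krishnan & Duraiswami (2025), hereafter KD, states that

$$\|u-u_\theta\|_\infty\lesssim M_\theta L_m^{1/2}+M_\theta C_\theta^{-2}L_{eik}^{1/2}+\mathcal O\big((M+N)^{-1/6}\big)+\mathcal O\big(N^{-\beta/2}\big). \tag{2}$$

Here $M_\theta$ is a Sobolev bound and $\beta$ is a quadrature rate. **How much of the theory of the Eikonal equation does this estimate require?**

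It requires only that $u$ is bounded. A network without critical points takes its extreme values on the boundary, so small boundary values make it small everywhere. If it is small everywhere and has controlled derivatives, then its gradient is small too. Hence the manifold term in (2), together with its quadrature remainder, cannot be small unless the whole network is close to zero.

This paper contributes the following:

- An elementary proof of (2), exactly as printed, whenever $\|\nabla u_\theta\|_\infty\ge1/2$. This covers every network with $L_{eik}\le 1/2$. The second and third terms turn out to be unnecessary.
- By the same argument, a proof without this restriction, with $C_\theta^{2}$ in place of $C_\theta^{-2}$. This is the exponent that the reasoning in KD supports.
- A scaling argument showing that no strength is lost. If any local minimizer of the loss satisfies the hypotheses and has $\|\nabla u_\theta\|_\infty<1/2$, then the printed theorem is false.

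## 2 Related Work

### 2.1 Implicit Neural Representations

The Eikonal loss for surface fitting is due to Gropp et al. (2020), and the smooth sine networks (SIRENs) considered here are those of Sitzmann et al. (2020). The closest work is KD, to whom the problem, the assumptions and the estimate belong. We know of no other proof of their theorem.

KD introduce an auxiliary viscosity solution with the gradient norm of the network and zero boundary values. They compare it with $u$ and with $u_\theta$ through two stability lemmas, which rest on the comparison principle (Crandall & Lions, 1983). They then apply the Gagliardo–Nirenberg inequality (Nirenberg, 1959) and a quadrature estimate, both in $\Omega$ and on $\partial\Omega$. We keep their treatment of the boundary term by interpolation and quadrature, with a direct proof of the interpolation step. One calculus lemma replaces the rest.

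### 2.2 Neural PDE Solvers

Mishra & Molinaro (2023) give a general scheme for bounding the error of a neural solver by training and quadrature errors. For Hamilton–Jacobi equations, Esteve-Yagüe et al. (2026) and Jimenez et al. (2026) explain why a small residual need not select the viscosity solution. The latter also note that a smooth network incurs a pointwise residual of order one where it rounds off a ridge. Our lower bound (6) is in the same spirit.

### 2.3 Elementary Inequalities

Our tools are classical. Choosing a scale in Taylor's formula goes back to Landau (1913), and exploiting nonnegativity in it is familiar from Glaeser (1963). Lemma 1 is an elementary case of Gagliardo–Nirenberg. The paraboloid in the proof of Lemma 2 is the standard solution of Problem B6 of the 1967 Putnam Competition. It gives an approximate Rolle theorem, of the kind studied by Azagra et al. (1997). What we add is their combination into a proof of the generalization bound.

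## 3 Error Analysis

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected open set with smooth boundary, and $R=\|u\|_\infty$ is its inradius. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $\Omega$. Conventions for norms are in Appendix A.1.

### 3.1 Neural Signed Distance Functions

Let $u_\theta\in C^\infty(\bar\Omega)$ be a SIREN with weights $\theta\in\mathbb R^d$, and put

$$f=|\nabla u_\theta|,\qquad g=u_\theta|_{\partial\Omega}.$$

Let $\mathcal P$ be the list of samples $x_1,\dots,x_N\in\partial\Omega$ and $y_1,\dots,y_M\in\Omega$. The losses are

$$L_m=\frac1N\sum_{i}|g(x_i)|,\qquad L_{eik}=\frac1{M+N}\sum_{x\in\mathcal P}|f(x)-1|,\qquad L_{nm}=\frac1M\sum_j e^{-\alpha|u_\theta(y_j)|}.$$

In KD, $\theta$ is a local minimizer, found by gradient descent, of

$$\alpha_mL_m+\alpha_eL_{eik}+\alpha_{nm}L_{nm}. \tag{3}$$

Neither their proof nor ours uses minimality, so in this section $\theta$ is arbitrary.

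### 3.2 Generalization Error

We use two inequalities. The first says that a function on a surface cannot have a tall peak with little mass unless its second derivatives are large.

**Lemma 1.** *Every $g\in C^2(\partial\Omega)$ satisfies*
$$\|g\|_\infty^2\lesssim\|g\|_{C^2}\|g\|_1 .$$

The second says that a small function has a small gradient, provided the gradient norm varies slowly.

**Lemma 2.** *If $v\in C^1(\bar\Omega)$ and $f=|\nabla v|$ belongs to $C^2(\bar\Omega)$, then*
$$\|f\|_\infty^3\lesssim\|f\|_{C^2}\|v\|_\infty^2 .$$

Appendix A.2 proves both. Our hypotheses are those of KD.

*Assumption 1:* There is a constant $C_\theta>0$ with $C_\theta^{-1}\le|\nabla u_\theta|\le C_\theta$ in $\Omega$.

*Assumption 2:* For some $\beta>0$, the surface samples satisfy

$$\left|\int_{\partial\Omega}|g|-\frac1N\sum_{i=1}^N|g(x_i)|\right|\le C_gN^{-\beta}.$$

KD impose Assumption 2 on all smooth functions and their squares. We need it only for the trace $g$. Normalizing the surface measure to have mass one would change only the constants in $\lesssim$.

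By Assumption 1, $f$ is smooth on $\bar\Omega$. As in KD, let $M_\theta$ be any number with

$$\|f\|_{W^{6,1}(\Omega)}\le M_\theta,\qquad \|g\|_{W^{6,1}(\partial\Omega)}\le M_\theta .$$

We give the two remainders in (2) the constants that they receive in the proof of KD. The first stands for $M_\theta C_\theta^{-2}$ times the square root of the interior quadrature error for $|f-1|$. The second stands for $M_\theta C_g^{1/2}N^{-\beta/2}$. Thus the first and last terms of (2) add up to

$$E:=M_\theta L_m^{1/2}+M_\theta C_g^{1/2}N^{-\beta/2}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\|\nabla u_\theta\|_\infty\ge1/2$, as is the case whenever $L_{eik}\le1/2$, then*

$$\|u-u_\theta\|_\infty\lesssim E. \tag{4}$$

*In particular, (2) holds as printed.*

*(b) In all cases,*

$$\|u-u_\theta\|_\infty\lesssim E+L_{eik}^{1/2}\lesssim E+M_\theta C_\theta^{2}L_{eik}^{1/2}. \tag{5}$$

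**Proof Sketch:** Assumption 1 gives $\|u_\theta\|_\infty=\|g\|_\infty$. The two lemmas then show that $A=\max(\|u_\theta\|_\infty,\|f\|_\infty)$ satisfies $A^{3/2}\lesssim E$. The error is at most $R+A$, which is $\lesssim A^{3/2}$ when $A\ge1/2$. When $A<1/2$, the error is at most $R+1/2$ and the Eikonal loss exceeds $1/2$. Appendix A.2.3 supplies the details.

The first step of this argument also limits what the theorem can be used for. Since $u$ vanishes on $\partial\Omega$, we have $\|u_\theta\|_\infty=\|g\|_\infty\le\|u-u_\theta\|_\infty$. Combining this with $R\le\|u-u_\theta\|_\infty+\|u_\theta\|_\infty$ gives

$$\|u-u_\theta\|_\infty\ge R/2 . \tag{6}$$

So networks satisfying Assumption 1 cannot converge uniformly to the SDF. This is a property of the hypothesis, whichever proof is used.

## 4 Collapsed Networks

Call a network *collapsed* if $\|\nabla u_\theta\|_\infty<1/2$. Only for these networks does Theorem 1 replace $C_\theta^{-2}$ by $C_\theta^2$. This section explains why, and is not used in the proof of Theorem 1.

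The negative exponent arises in the proof of Lemma 2 of KD. There the hypothesis $C^{-1}\le f\le C$ is used to bound both $1/f$ and a travel time by multiples of $C^{-1}$. In both places the hypothesis gives $C$. The next result shows that the printed bound cannot be recovered for collapsed networks by another argument.

**Proposition 1.** *Fix the samples, and let $u_\theta$ satisfy Assumptions 1 and 2.*

*(i) For $0<\delta\le1$, the network $\delta u_\theta$ satisfies both assumptions. As $\delta\to0$, the left side of (2) for this network tends to $R$ and the right side tends to $0$.*

*(ii) If $u_\theta$ is a collapsed local minimizer of (3), then $\delta u_\theta$ is a local minimizer of (3) with $\alpha_m,\alpha_e,\alpha$ replaced by $\alpha_m/\delta,\alpha_e/\delta,\alpha/\delta$.*

For example, $\delta\sin(e\cdot x)$ on the unit ball, with $|e|=1$, shows that (2) does not follow from the two assumptions alone.

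For local minimizers, (ii) leaves two possibilities. If none that satisfies the assumptions is collapsed, then Theorem 1(a) proves the printed theorem in its entirety. If one is collapsed, then the printed theorem is false, because its constant may not depend on the hyperparameters, and Theorem 1(b) is its correction. We do not decide which possibility occurs.

## 5 Conclusion

The generalization bound for Neural SDFs follows from two short Taylor estimates and the absence of interior extrema. The argument removes the interior quadrature term and the dependence on $C_\theta$. Unless the network has collapsed, it removes the Eikonal loss as well. By (6), a theorem that guarantees convergence to the SDF will need hypotheses that allow critical points. Our analysis does not concern the ViscoReg regularizer or the experiments of KD.

## A Appendix

### A.1 Function Space Norms

Since $\partial\Omega$ is smooth and compact, we can fix $\rho\in(0,1/2]$, depending only on $\Omega$, with two standard properties.

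- Every point of $\bar\Omega$ belongs to a closed ball of radius $\rho$ whose interior lies in $\Omega$.
- Near each $q\in\partial\Omega$, the surface is a graph over the disc $|\xi|\le\rho$ in its tangent plane. The graph parametrizations $\Phi_q$ satisfy $\Phi_q(0)=q$, and their first and second derivatives are bounded uniformly in $q$.

We write $\|\cdot\|_p$ for the $L^p$ norm on the domain of the function. The $W^{k,1}$ norm is the sum of the $L^1$ norms of all derivatives of order at most $k$. On a Euclidean domain, $\|h\|_{C^2}$ is the largest of the suprema of $|h|$, $|\nabla h|$ and the operator norm of $D^2h$. On the surface, we set $\|g\|_{C^2}=\sup_q\|g\circ\Phi_q\|_{C^2}$.

To state the result in terms of $M_\theta$, we use the Sobolev embedding (Adams & Fournier, 2003, Theorem 4.12): *if $U\subset\mathbb R^n$ is a bounded Lipschitz domain and $k>n+2$, then $\|h\|_{C^2}\le c(U,k)\|h\|_{W^{k,1}(U)}$.* Applying it with $k=6$ to $\Omega$, and to finitely many coordinate discs covering $\partial\Omega$, gives

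$$\|f\|_{C^2}\lesssim M_\theta,\qquad\|g\|_{C^2}\lesssim M_\theta. \tag{7}$$

This conversion of norms is the only inequality that we quote.

### A.2 Mathematical Proofs

#### A.2.1 Proof of Lemma 1

Let $\gamma=\|g\|_\infty$ and $K=\|g\|_{C^2}\ge\gamma$. We may assume $\gamma>0$ and, after a change of sign, $g(q)=\gamma$ for some $q$. The gradient of $g\circ\Phi_q$ vanishes at its maximum point $0$, so Taylor's formula gives

$$g(\Phi_q(\xi))\ge\gamma-\tfrac12K|\xi|^2\ge\tfrac12\gamma\qquad\text{for }|\xi|\le\rho\sqrt{\gamma/K}.$$

The area element of a graph is at least $1$. Integrating over this disc yields $\|g\|_1\ge\pi\rho^2\gamma^2/(2K)$. $\square$

#### A.2.2 Proof of Lemma 2

Let $\gamma=\|v\|_\infty$, $K=\|f\|_{C^2}$ and $F=\|f\|_\infty=f(z)$, where $z\in\bar\Omega$. We may assume $0<F\le K$. Take a closed ball $B_0\ni z$ of radius $\rho$ with interior in $\Omega$, and shrink it towards $z$:

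$$B=z+t(B_0-z),\qquad t=\tfrac12\sqrt{F/K}\le\tfrac12 .$$

Then $B\subset B_0$ is a ball of radius $r=t\rho$. Call its center $b$.

The function $v(x)+2\gamma|x-b|^2/r^2$ is at most $\gamma$ at $b$ and at least $\gamma$ on $\partial B$. It therefore attains its minimum over $B$ at an interior point $y$. Its gradient vanishes there, so

$$f(y)=4\gamma|y-b|/r^2\le4\gamma/r .$$

Since $2t\le1$ and $B_0$ is convex, the segment from $z$ to $2y-z$ lies in $B_0$. Its midpoint is $y$, and $|z-y|\le2r$. Add the Taylor expansions of $f$ about $y$ at the two endpoints. The linear terms cancel, and $f\ge0$, so

$$F\le f(z)+f(2y-z)\le2f(y)+K(2r)^2\le\frac{8\gamma}{r}+\rho^2F .$$

As $\rho^2\le1/4$, this gives $Fr\le11\gamma$. Squaring and inserting $r^2=\rho^2F/(4K)$ yields $F^3\le484\rho^{-2}K\gamma^2$. $\square$

#### A.2.3 Proof of Theorem 1

By Assumption 1, $u_\theta$ has no interior maximum or minimum. With (7), this gives $\|u_\theta\|_\infty=\|g\|_\infty\lesssim M_\theta$, and hence $\|u_\theta\|_\infty^3\lesssim M_\theta\|g\|_\infty^2$. By Lemma 2 and (7), the same bound holds for $\|f\|_\infty^3$.

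Put $A=\max(\|u_\theta\|_\infty,\|f\|_\infty)$. Lemma 1, (7) and Assumption 2 now give

$$A^3\lesssim M_\theta\|g\|_\infty^2\lesssim M_\theta^2\|g\|_1\le M_\theta^2\big(L_m+C_gN^{-\beta}\big)\le E^2 .$$

If $A\ge1/2$, then

$$\|u-u_\theta\|_\infty\le R+A\lesssim A^{3/2}\lesssim E .$$

This proves (a). If $A<1/2$, then $|f-1|>1/2$ at every sample, so $L_{eik}>1/2$ and

$$\|u-u_\theta\|_\infty\le R+\tfrac12\lesssim L_{eik}^{1/2}.$$

The two cases together prove the first inequality in (5). For the second, $M_\theta\ge\|f\|_1\ge|\Omega|/C_\theta$ and $C_\theta\ge1$ imply $M_\theta C_\theta^2\ge|\Omega|$. $\square$

If the Eikonal residuals are squared in $L_{eik}$, the same proof gives (4) and (5). The only change is that $L_{eik}>1/4$ in the second case.

#### A.2.4 Proof of Proposition 1

(i) The output layer of a SIREN is affine, so multiplying its weights and bias by $\delta$ produces $\delta u_\theta$. For this network the constants $M_\theta,C_\theta,C_g$ may be replaced by $\delta M_\theta,C_\theta/\delta,\delta C_g$. The losses and quadrature errors stay bounded as $\delta\to0$. Each term on the right of (2) is therefore $\delta M_\theta$ times a bounded quantity, whereas $\|u-\delta u_\theta\|_\infty\to R$.

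(ii) Scaling the output layer is a linear isomorphism of the parameter space. For $\eta$ near $\theta$ we have $|\nabla u_\eta|<1$ at all samples, and at those points

$$\delta^{-1}\big|\,\delta|\nabla u_\eta|-1\big|=\big|\,|\nabla u_\eta|-1\big|+\delta^{-1}-1 .$$

The terms $\alpha_mL_m$ and $\alpha_{nm}L_{nm}$ are unchanged when the network and the hyperparameters are rescaled together. So the new objective at $\delta u_\eta$ equals the old objective at $u_\eta$ plus the constant $\alpha_e(\delta^{-1}-1)$. Local minimality is preserved. $\square$

#### A.2.5 Discussion on Assumption 1

KD pass through a stability estimate in the supremum norm. Our proof does not need it, but under Assumption 1 it too has a direct proof, by the penalization used in Ekeland's (1974) variational principle.

Fix $x\in\Omega$ and $0<\lambda<m:=\min f$. From any interior point $y$, the function $y\mapsto\pm u_\theta(y)+\lambda|y-x|$ decreases in the direction $\mp\nabla u_\theta(y)$. Its minimum over $\bar\Omega$ thus lies on $\partial\Omega$, which gives $\pm u_\theta(x)\ge-\|g\|_\infty+\lambda u(x)$. Letting $\lambda\uparrow m$, we get $|u_\theta|\le\|g\|_\infty-mu$. Therefore

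$$|u-u_\theta|\le u+|u_\theta|\le\|g\|_\infty+(1-m)u\le\|g\|_\infty+R\,\|1-f\|_\infty .$$

This is the intermediate estimate of KD, with a constant independent of $C_\theta$.
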